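# A Depth-Independent Capacity Bound for Anchored Holographic Reduced Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolution memory stores a sum of circular convolutions of random Gaussian vectors. Plate estimated that dimension $16(k+2)\ln(m^2/q)$ suffices to recover $k$ pairs of $m$ items with error probability $q$, provided that no item is repeated. This paper proves a bound of this form for terms with any number of factors. The trace must be *anchored*: each stored term has a factor that occurs nowhere else, while other factors may repeat freely. Then $k$ terms from a dictionary of $M$ can be recovered efficiently in dimension $7k\ln M+O(k\ln(4/q))$, provided that the noise is small compared with $k$ times the typical spectral energy of the weakest term. For large $k$ and unscaled terms of bounded depth, 7 can be replaced by $2+\varepsilon$. Nested frames with $k$ nodes, known arities and no repeated item can be recovered in polynomial time in dimension $O(k\ln(m/q))$, provided that the noise is below the typical energy of every term.

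## I Introduction

Holographic reduced representations (HRRs) [12] encode a structure in one vector of fixed dimension $n$. Items are random Gaussian vectors, bindings are circular convolutions, and collections are sums. The basic question about them is how large a structure can be read back.

Plate [12, Section IX and Appendix B] gave an answer for pairs. Suppose $k$ pairs are drawn from $m$ items and no item is repeated. Treating dot products as normally distributed, he found that

$$n=16(k+2)\ln(m^2/q) \tag{1}$$

dimensions suffice for error probability $q$. He also stated, without a derivation, that nested structures obey a similar law, with a slight loss as they get deeper.

For dot-product decoding the loss is not slight. A Fourier coefficient of a long convolution is a product of many Gaussian variables, so a few frequencies carry almost all of the energy. I show that decoders based on linear scores can need a dimension exponential in the depth, if their error probability must be below the reciprocal of eight times the dictionary size.

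In this paper I prove that the linear law nevertheless holds at every depth, with Plate's vectors and encoding and a different decoder. The assumption of no repetition is weakened to one unrepeated factor per term, and no normal approximation is used. The noise must be small relative to the typical size of the stored terms. With $M$ candidate terms the leading term of the bound is $7k\ln M$ at every depth. For pairs and large $k$ it is $(2+\varepsilon)k\ln m^2$, against $16k\ln m^2$ in (1).

Section II describes the model and earlier work. The decoder is given in Section III, and its properties at one frequency in Section IV. The capacity theorems are stated in Section V and proved in the appendices.

## II Convolution memories and their decoders

### II.A Terms, dictionaries, and traces

The items $\mathbf e_1,\dots,\mathbf e_m\in\mathbb R^n$ have independent $N(0,1/n)$ elements. For a vector $\alpha$ of non-negative integers, a *term* is

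$$\mathbf e^\alpha=\omega_\alpha\,\mathbf e_1^{\alpha_1}\circledast\cdots\circledast\mathbf e_m^{\alpha_m}.$$

The powers are convolution powers, and $\omega_\alpha>0$ is a known scale factor. The *depth* of the term is $\sum_i\alpha_i$. A *dictionary* $D$ is a set of $M$ terms with distinct exponent vectors. The trace of a set $S\subseteq D$ is

$$\mathbf y=\sum_{\alpha\in S}\mathbf e^\alpha+\boldsymbol\xi .$$

The noise $\boldsymbol\xi$ is independent of the items. Its elements are independent centered Gaussians with a common variance at most $\nu/n$.

The decoder knows the items, $D$, the bound $\nu>0$, and a number $k$ with $|S|\le k\le M$. Both $D$ and $S$ are fixed before the items are drawn. All probabilities refer to the items and the noise.

Call $S$ **anchored** if each of its terms contains an item that has exponent one in that term and zero in the other terms of $S$. The decoder is not told which items these are. Plate's sets of pairs are anchored. So is a nested frame whose labels and fillers each occur once, even if its roles are reused. Any list of $k$ terms becomes anchored when each is bound to its own new position vector, which enlarges the dictionary to $kM$.

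Put $N=\lfloor(n-1)/2\rfloor$. The Fourier coefficients $z_i(t)$ of the items at frequencies $t=1,\dots,N$ are independent standard complex Gaussians. A term has coefficient

$$z^\alpha(t)=\omega_\alpha\prod_i z_i(t)^{\alpha_i}.$$

The noise coefficients $\xi(t)$ are independent circular Gaussians with $E|\xi(t)|^2\le\nu$.

### II.B Earlier work

Frady, Kleyko and Sommer [3] analyze superposition using normal approximations. Thomas, Dasgupta and Rosing [13] prove bounds for sets and key-value pairs. Clarkson, Ubaru and Yang [1] treat longer bindings of sign vectors, with a norm-preservation bound that grows at least exponentially with the depth. Lo [11] finds a depth limit for linear readout of normalized trees of sign vectors. Kleyko et al. [7] show experimentally that subtracting decoded terms increases capacity.

The usual remedy for the heavy tails of Gaussian convolutions is to change the items so that their spectra are flat [12, 5]. Here the items are left unchanged.

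Decoding is also a sparse recovery problem. For matrices with independent Gaussian entries, matching pursuit needs $O(k\ln M)$ measurements [14], and Fletcher and Rangan [2] obtained the constant 2. Joseph and Barron [6] analyze successive decoding in the same setting. Heavy tails have been handled under moment conditions [8], and for independent stable entries by ratio statistics [9]. In a convolution memory the entries are dependent, and their moment ratios grow without bound with the depth. I know of no earlier depth-independent capacity bound for Gaussian HRRs.

### II.C Why dot products fail on deep terms

Suppose each term is given an affine score of the trace, which may depend on all the items. A *linear decoder* returns either the terms with positive score or the $k$ terms with highest score, with ties counted as errors. This includes dot products with any thresholds, and ranking by cosine.

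**Proposition 1.** *There is an absolute constant $c_0>0$ with the following property. Let the dictionary consist of $M$ unscaled terms, each with $d$ distinct factors, no two sharing an item. If $3\le n\le\min(M^{c_0},e^{c_0d})$, then every linear decoder errs with probability at least $1/(8M)$ on some noiseless trace of two terms.*

The proof is in Appendix D. On the same traces, Theorem 1 below achieves error probability $M^{-2}$ with $n=O(\ln M)$.

## III A decoder that reads one frequency at a time

The size of the crosstalk varies greatly between frequencies, and it depends on the unknown set $S$. The decoder therefore learns to predict this size while it decodes.

Each candidate $\beta$ has a *score* $U_\beta$, which accumulates evidence as in Wald's sequential test [16]. It also has a *weight* $w_\beta$, which is updated multiplicatively in the manner of Littlestone's Winnow [10]. The weights determine the scale at which the next frequency is read.

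The parameters are $0<\kappa\le2/3$, $0<\rho\le1$, $b>0$ and $0<\delta\le1/20$. Write $z\cdot z'=\operatorname{Re}(\bar zz')$ and

$$p(z)=\frac{z}{\max(1,|z|)},\qquad f(s)=\kappa^2s^2-\kappa\rho(1-s),\qquad T=\ln\frac{4M(1+bN/k)}{q},$$

where $0<q<1$. Initially every candidate is active, with $U_\beta=0$ and $w_\beta=k/M$. At each frequency the decoder does the following.

1. It subtracts the accepted terms from the Fourier coefficient of the trace, giving a residual $h$.

2. It chooses the smallest $\sigma\ge\sqrt{\nu/\delta}$ for which the *load* $\lambda=\sum_{\beta\text{ active}}w_\beta x_\beta$ is at most $b$. Here
$$Z_\beta=p\big(z^\beta/(\rho\sigma)\big),\qquad x_\beta=|Z_\beta|^2 .$$

3. It sets $H=p(h/\sigma)$ and $s=|H|$. For each active $\beta$ it computes
$$u_\beta=2\kappa\,H\cdot Z_\beta-\kappa\rho\,x_\beta(1-s)+\delta x_\beta,\qquad v_\beta=x_\beta\,(f(s)+\delta).$$
It adds $u_\beta$ to $U_\beta$ and multiplies $w_\beta$ by $e^{v_\beta}$.

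4. It accepts every candidate with $U_\beta\ge T$. Accepted candidates become inactive, and their scores and weights are frozen.

The output is the set of accepted terms. The load is continuous in $\sigma$, so either $\lambda=b$ or $\sigma^2=\nu/\delta$. The scale can be found by sorting the moduli $|z^\beta|$. With maximum depth $d$, decoding takes $O(nM(d+\log M))$ arithmetic operations after the Fourier transforms.

Let $\Delta=\sum_{\beta\text{ active}}w_\beta(e^{v_\beta}-1)$ be the change in total weight at one frequency. Since $-2/3\le f\le4/9$ and the exponential is convex,

$$|u_\beta|\le3\sqrt{x_\beta},\qquad \sum_{\beta\text{ active}}w_\beta|e^{v_\beta}-1|\le b,\qquad \Delta\le\lambda\,(e^{f(s)}-1+2\delta). \tag{2}$$

## IV Mathematical properties

As in [14], I analyze an *ideal run*, in which unstored candidates are scored but never accepted. The actual run agrees with it unless an unstored score reaches $T$. Throughout, $S$ is anchored.

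I use Ville's inequality [15]: a non-negative supermartingale that starts at one reaches $A$ with probability at most $1/A$.

### IV.A Why unstored terms are rejected

**Lemma 1.** *In the ideal run, some unstored score reaches $T$ with probability at most $q/4$.*

*Proof.* Fix $\beta\notin S$. Suppose $\beta=\sum_{\alpha\in S}t_\alpha\alpha$ with $\sum t_\alpha=1$. The anchor coordinates show that every $t_\alpha$ is a non-negative integer, which forces $\beta\in S$. Thus $\beta$ is outside the affine hull of $S$. There are therefore real numbers $\vartheta_0,\vartheta_1,\dots,\vartheta_m$ with

$$\sum_i\vartheta_i\alpha_i=\vartheta_0\quad(\alpha\in S),\qquad \sum_i\vartheta_i\beta_i=\vartheta_0+1.$$

Choose independent uniform angles $\varphi_t$. Multiply $z_i(t)$ by $e^{\mathrm i\vartheta_i\varphi_t}$ and $\xi(t)$ by $e^{\mathrm i\vartheta_0\varphi_t}$. This preserves the distribution of the data. At each frequency it rotates the noise and all stored terms by the same angle. Hence it leaves unchanged the weights, scales, values of $s$, and stored scores of the ideal run. It rotates $Z_\beta$ relative to $H$ by $\varphi_t$.

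Condition on the unrotated data. The factors

$$e^{u_\beta-v_\beta}=\exp(2\kappa H\cdot Z_\beta-\kappa^2s^2x_\beta)$$

at different frequencies are then independent. Each has mean at most one, because $Ee^{2y\cos\varphi}\le e^{y^2}$ for a uniform angle $\varphi$. Their running product equals $(k/M)e^{U_\beta}/w_\beta$.

Let $w_\beta^*$ be the largest value taken by $w_\beta$. By Ville's inequality, $U_\beta$ reaches $T$ with conditional probability at most $w_\beta^*Me^{-T}/k$. By (2), $\sum_\beta w_\beta^*\le k+bN$ always. Taking expectations and summing over $\beta$ gives $q/4$. ∎

### IV.B Why stored terms gain

Let $E_t$ denote expectation given the earlier frequencies and all the moduli $|z_i(t)|$. This information determines $\sigma$, $\lambda$ and every $x_\beta$. Under $E_t$ the stored terms have independent uniform phases, because each has its own anchor.

Let $R$ be the set of stored terms not yet accepted, and assume that it is not empty. Put

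$$a=\max_{\alpha\in R}|z^\alpha|,\qquad W^2=\sum_{\alpha\in R}|z^\alpha|^2,\qquad X=\sum_{\alpha\in R}x_\alpha .$$

Call the frequency *balanced* if $\rho E_t|h|\ge a$.

Jensen's inequality gives $E_t|h|\ge a$, so every frequency is balanced when $\rho=1$. The noiseless part of $h$ has second moment $W^2$ and fourth moment at most $2W^4$. Hölder's and Jensen's inequalities then give $E_t|h|\ge W/\sqrt2$. So for any $\rho$, a frequency is balanced if $a\le\rho W/\sqrt2$.

**Lemma 2.** *(a) Each $\alpha\in R$ satisfies $E_tu_\alpha\ge\delta x_\alpha$.*

*(b) At a balanced frequency,*
$$\sum_{\alpha\in R}E_tu_\alpha\ge\delta X+\frac\kappa\rho\,(E_ts^2-\delta).$$

*Proof.* Use units in which $\sigma=1$. Write $z=z^\alpha$, $Z=Z_\alpha$, $x=x_\alpha$ and $h=g+z$. Given $g$, the values $z$ and $-z$ are equally likely. Put $H_\pm=p(g\pm z)$.

The map $p$ is the gradient of a convex function, and it is the identity on the unit disc. Therefore

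$$(H_+-H_-)\cdot Z\ge|Z|\,\ell,$$

where $\ell$ is the length of the part of the segment $[g-z,g+z]$ that lies in the disc. I claim that

$$|Z|\,\ell\ge\rho x\big[(1-|H_+|)+(1-|H_-|)\big].$$

If both endpoints are in the disc, then $\ell=2|z|\ge2\rho|Z|$. If just one is, then $\ell$ is at least its distance from the boundary, and $|Z|\ge\rho x$. If neither is, the right side is zero. This proves the claim.

Averaging gives $E_t(H\cdot Z)\ge\rho xE_t(1-s)\ge0$. Hence

$$E_tu_\alpha\ge\kappa E_t(H\cdot Z_\alpha)+\delta x_\alpha,$$

which proves (a).

For (b), note that $Z_\alpha=z^\alpha/\max(\rho,|z^\alpha|)$, and that each $E_t(H\cdot z^\alpha)$ is non-negative. Thus

$$\sum_{\alpha\in R}E_t(H\cdot Z_\alpha)\ge\frac{E_t(H\cdot h)-E_t(H\cdot\xi)}{\max(\rho,a)} .$$

Since $p$ is 1-Lipschitz,

$$E_t(H\cdot\xi)=E_t\big[(p(h)-p(h-\xi))\cdot\xi\big]\le E|\xi|^2\le\delta.$$

Also $H\cdot h=s^2\max(1,|h|)$. Both factors are non-decreasing functions of $|h|$, so their covariance is non-negative. At a balanced frequency this gives $E_t(H\cdot h)\ge E_ts^2\,\max(1,a/\rho)$. The fraction above is therefore at least $(E_ts^2-\delta)/\rho$. ∎

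### IV.C Two settings of the parameters

Progress will be measured by the gain in stored scores minus the growth in total weight. Say that $(\kappa,\rho,b)$ has *rate* $c>0$ if

$$c\le\frac\kappa{2\rho}\qquad\text{and}\qquad c\le\frac\kappa\rho s^2-b\,(e^{f(s)}-1)\quad\text{for all } s\in[0,1]. \tag{3}$$

Taking $s=0$ shows that $c\le b$.

**Lemma 3.** *The coarse setting $(2/3,\,1,\,2/3)$ has rate $0.287$. For $0<\zeta\le1/4$, the fine setting $(\zeta,\,\zeta^4,\,(1-\zeta)\zeta^{-5})$ has rate $1-2\zeta$.*

*Proof.* The first condition in (3) is immediate in both cases.

For the coarse setting put $F(s)=s^2+4/7-e^{f(s)}$. Its second derivative $2-e^f(f'^2+8/9)$ is decreasing. So $F$ is convex on an initial part of $[0,1]$ and concave on the rest. Direct evaluation gives

$$F(1/3)>0.0089,\qquad 0<F'(1/3)<0.018,\qquad F''(1/3)>0,\qquad F(1)>0.011.$$

The tangent at $1/3$ shows that $F>0.002$ on the convex part. The endpoint values then show the same on the concave part. The second expression in (3) equals $\frac23(F+\frac37)$, which exceeds $0.287$.

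For the fine setting use $e^f-1\le f+f^2$ and $f^2\le\zeta^4s^2+\zeta^{10}$. The expression in (3) is at least

$$\frac{s^2}{2\zeta^2}+(1-\zeta)(1-s)-\zeta^5\;\ge\;1-\zeta-\frac{\zeta^2}2-\zeta^5\;\ge\;1-2\zeta .\qquad∎$$

## V The capacity of convolution memories and nested frames

### V.A Sums of terms

Say that the noise is *$\eta$-small* if

$$\Pr\big(|z^\alpha(t)|^2<\nu/(\eta k)\big)\le\eta\qquad\text{for every }\alpha\in S .$$

For a noiseless trace this holds whenever the decoder is given a small enough $\nu$. For unscaled terms of depth at most $d$ it holds when $\nu\le\eta(\eta/d)^dk$. In that case the noise may be a constant fraction of the energy of $k$ terms.

**Theorem 1.** *Let $S$ be an anchored subset of a dictionary of $M$ terms, with $|S|\le k\le M$, and let $0<q<1$.*

*(i) There are absolute constants $\eta,C>0$ such that, if the noise is $\eta$-small and*

$$n\ge7k\ln M+Ck\ln(4/q),$$

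*then the decoder of Section III returns exactly $S$ with probability at least $1-q$. The depths, the scale factors, and the repetitions of non-anchor items are unrestricted.*

*(ii) For every $\varepsilon>0$ and $d$ there are $\eta',C,k_0>0$ with the following property. Suppose the stored terms are unscaled and have depth at most $d$, and that $k\ge k_0$ and $\nu\le\eta'k$. Then two successive runs of the decoder return exactly $S$ with probability at least $1-q$ when*

$$n\ge(2+\varepsilon)k\ln M+Ck\ln(4/q).$$

The two parts are proved in Appendices A and B.

For pairs $M\le m^2$, so both parts lower the coefficient of $k\ln m^2$ in (1). This comparison is with Plate's stated bound. His numerical fit for $k\le14$, which also rests on the normal approximation, is $4.5(k+0.7)\ln(m/30q^4)$.

The order $k\ln m$ cannot be improved for pairs when $\nu$ is a constant fraction of $k$. For $k\le m/4$ there are at least $(m/2)^k$ sets of $k$ disjoint pairs. The noiseless trace has expected squared length $k$. With noise variance $\nu/n$, it therefore conveys at most $\frac n2\ln(1+k/\nu)$ nats, given the items. By Fano's inequality, any decoder with error probability at most $q$ on all these sets needs

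$$n\ge\frac{2\,[(1-q)k\ln(m/2)-\ln2]}{\ln(1+k/\nu)} .$$

### V.B Nested frames

The dictionary of all possible paths through a nested frame can be exponentially large. It need not be listed.

Divide the $m\ge2$ items into labels and roles, and give each label a known arity. Fillers are labels of arity zero. A frame is a rooted tree with a label on each node and a role on each edge. A node $j$ with label $\mathbf l_j$ of arity $r_j$ has $r_j$ children. With the normalization of [12, Section X], it is represented by

$$\mathbf s_j=\frac1{\sqrt{1+r_j}}\Big(\mathbf l_j+\sum_{i\text{ child of }j}\mathbf{role}_i\circledast\mathbf s_i\Big).$$

Expanding the vector at the root gives one term for each node.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose a frame has at most $k\le m$ nodes and uses no item twice. Suppose each of its terms satisfies $\Pr(|z^\alpha(t)|^2<\nu)\le1/200$. If*

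$$n\ge Ck\ln(m/q),$$

*then the whole tree can be recovered from its noisy root vector with probability at least $1-q$. Decoding takes $O(nkm^2\log m)$ arithmetic operations after the Fourier transforms. The shape and depth of the tree are unrestricted.*

The proof is in Appendix C.

## VI Discussion

Depth costs precision rather than dimension. The typical Fourier coefficient of a deep term is exponentially small in its depth, and the noise conditions reflect this. Some noise tolerance is needed for a capacity bound to be informative, since with unlimited precision an integer vector can be recovered from a single generic measurement [4].

The anchors are used to make the stored phases independent, and to keep unstored terms outside the affine hull of the stored ones. I have not proved a comparable bound without them. Nor have I proved that the constant 2 holds at unbounded depth. The constants $C$ are large and have not been optimized, so the improvement on (1) concerns its leading term as $m$ grows with $q$ fixed.

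## VII Conclusion

For anchored traces with small enough noise, Gaussian convolution memories can be decoded in dimension $O(k\ln(M/q))$, whatever the depth of their terms. For nested frames with known arities and no repeated item, the dictionary can be generated during decoding. This establishes, for such frames, the linear capacity that Plate proposed.

## Appendix A. A lower bound for the capacity at any depth

All statements refer to the ideal run. If $V_t\in[0,1]$ are adapted variables with conditional means $\mu_t$, then the conditional mean of $e^{V_t}$ is at most $e^{2\mu_t}$. Ville's inequality gives

$$\sum_tV_t\le2\sum_t\mu_t+\ln(1/q')\qquad\text{with probability at least }1-q'. \tag{4}$$

Below I also use $e^{-y}\le1-y+y^2$ for $|y|\le1$.

**The activity of a stored term.** Put $\theta=\delta/18$. By (2) and Lemma 2(a), each active $\alpha\in S$ satisfies

$$E_te^{-\theta u_\alpha}\le1-\theta\delta x_\alpha+9\theta^2x_\alpha\le e^{-\delta^2x_\alpha/36}.$$

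Hence $\exp(\frac{\delta^2}{36}\sum_tx_\alpha-\theta U_\alpha)$ is a supermartingale, where the sum is over frequencies at which $\alpha$ is active. We always have $U_\alpha\le T+3$, and $T\ge\ln(4k/q)>1$. So, with probability at least $1-q/4$,

$$\sum_tx_\alpha(t)\le C_1T\quad\text{for all }\alpha\in S,\qquad C_1=180/\delta^2 . \tag{5}$$

**Proposition 2.** *Fix a setting with rate $c$, and let $0<\gamma\le\min(1,c/10)$. There are $\delta,\eta,C$, depending only on the setting and $\gamma$, such that the following holds with probability at least $1-q$ when the noise is $\eta$-small. No unstored term is accepted. If a stored term remains after $N$ frequencies, then*

$$(c-5\gamma)N\le(1+\gamma)k\ln M+Ck\ln(4/q)+2bN_*, \tag{6}$$

*where $N_*$ is the number of unbalanced frequencies.*

*Proof.* Choose $\delta\le1/20$ with $\delta(\kappa/\rho+2b)\le\gamma$. Then choose $\eta$ with $4b\eta\le\gamma$ and $2b\eta C_1/\delta\le\gamma$.

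*Progress at one frequency.* Put $Y_t=\sum_{\alpha\in R}u_\alpha-\Delta$. Lemma 2(a) and (2) give $E_tY_t\ge\delta X-b$.

Call a frequency *regular* if it is balanced and either $\lambda=b$ or $a\ge\sigma$. At such a frequency, Lemma 2(b) and (2) give

$$E_tY_t\ge\delta X-\gamma+\Big[\frac\kappa\rho E_ts^2-\lambda E_t(e^{f(s)}-1)\Big].$$

By (3), the bracket is at least $c$ when $\lambda=b$. If $a\ge\sigma$, then one of the two signs of the largest term gives $|h|\ge\sigma$, so $E_ts^2\ge1/2$. The bracket is then also at least $c$ with $\lambda$ replaced by zero. It is affine in $\lambda$, so it is at least $c$ for all $\lambda\in[0,b]$. Thus $E_tY_t\ge\delta X+c-\gamma$ at every regular frequency.

*Concentration.* By (2) and the Cauchy–Schwarz inequality,

$$|Y_t|\le(3+b)k,\qquad Y_t^2\le18kX+2b^2 .$$

Put $\theta_0=\min\{\delta/18,\ 1/(3+b),\ \gamma/(2b^2)\}$ and $\theta=\theta_0/k$. Then $|\theta Y_t|\le1$ and $\theta Y_t^2\le\delta X+\gamma$. It follows that

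$$E_te^{-\theta Y_t}\le e^{-\theta\mu_t},$$

where $\mu_t=c-2\gamma$ at regular frequencies and $\mu_t=-b-\gamma$ at the others. Stop the sums if $R$ becomes empty. With probability at least $1-q/4$,

$$\sum_t\mu_t\le\sum_tY_t+(k/\theta_0)\ln(4/q).$$

Each stored score is at most $T+3$. The total weight starts at no more than $k$ and stays non-negative. Hence $\sum_tY_t\le k(T+4)$.

Suppose a stored term $\alpha$ remains at the end, and let $N'$ be the number of frequencies that are not regular. Since $c\le b$,

$$(c-2\gamma)N\le k(T+4)+(k/\theta_0)\ln(4/q)+2bN' . \tag{7}$$

*Counting the other frequencies.* Apply (4) to each stored term. With probability at least $1-q/4$, each of them has $|z^\alpha|^2<\nu/(\eta k)$ at no more than $2\eta N+\ln(4k/q)$ frequencies.

At a balanced frequency that is not regular, $\sigma^2=\nu/\delta$ and $|z^\alpha|<\sigma$. If also $|z^\alpha|^2\ge\nu/(\eta k)$, then

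$$x_\alpha\ge|z^\alpha|^2/\sigma^2\ge\delta/(\eta k).$$

By (5) this happens at most $\eta kC_1T/\delta$ times. The choice of $\eta$ now gives

$$2bN'\le2bN_*+\gamma N+2b\ln(4k/q)+\gamma kT.$$

Substitute this into (7), and use $\ln(4k/q)\le k\ln(4/q)$ and

$$T\le\ln M+\ln(4/q)+\gamma N/k+\ln(1+b/\gamma). \tag{8}$$

This gives (6). Including Lemma 1, four events of probability at most $q/4$ have been excluded. ∎

**Proof of Theorem 1(i).** Use the coarse setting with $\gamma=10^{-4}$. Since $\rho=1$, we have $N_*=0$. Also $N\ge n/2-1$ and

$$\frac{2(1+\gamma)}{0.287-5\gamma}<7.$$

For a large enough absolute constant in the theorem, (6) is therefore false. So every stored term is accepted. ∎

## Appendix B. A lower bound for the capacity at bounded depth

Consider $K$ unscaled terms of depth at most $d$. Each satisfies $E|z^\alpha|^4\le(2d)!$, so

$$\Pr(a^2>K^{3/4})\le(2d)!\,K^{-1/2}.$$

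If $|z^\alpha|^2<K^{-1/8}$, then some factor has squared modulus below $K^{-1/(8d)}$. This has probability at most $dK^{-1/(8d)}$. By Markov's inequality,

$$\Pr(W^2<K^{7/8}/2)\le2dK^{-1/(8d)}.$$

Outside these two events $a^2/W^2\le2K^{-1/8}$. For fixed $\rho$ and $d$, the probability of an unbalanced frequency therefore tends to zero as $K\to\infty$, uniformly over the choice of terms.

**Proof of Theorem 1(ii).** Fix a small $\gamma$. For the first run use the fine setting with $\zeta=\gamma$, and take $\eta$ from Proposition 2. Choose $k_0\ge1/\gamma$ so large that a frequency is unbalanced with conditional probability at most $\eta$ whenever more than $\gamma k_0$ terms remain.

Run the decoder on the first $N_1$ frequencies with error parameter $q/3$. Apply (4), with $q'=q/3$, to the unbalanced frequencies at which more than $\gamma k$ terms remain. Outside events of total probability $2q/3$, no unstored term is accepted. Moreover, if more than $\gamma k$ terms remain at the end, then $N_*\le2\eta N_1+\ln(3/q)$, and (6) gives

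$$(1-8\gamma)N_1\le(1+\gamma)k\ln M+C'k\ln(4/q).$$

Take $N_1$ to be the least integer that violates this inequality.

The remaining terms form an anchored set of size at most $k'=\lceil\gamma k\rceil\le2\gamma k$. This set is independent of the unused frequencies. Subtract the accepted terms and restart on those frequencies, with the coarse setting, the bound $k'$, and error parameter $q/3$. By the proof of part (i),

$$N_2=7\gamma k\ln M+O(k\ln(4/q))$$

further frequencies suffice. If $\eta'$ is small enough, then $\nu\le\eta'k$ implies the noise conditions of both runs.

Finally, the coefficient of $k\ln M$ in $2(N_1+N_2)$ tends to 2 as $\gamma\to0$. ∎

## Appendix C. A lower bound for the capacity of nested frames

Use the coarse setting with $\delta=1/200$ and $M=km^2$. Begin with one candidate for each possible root label. When a node is accepted, add a candidate child for each choice of role and label. Its scale factor is determined by the accepted ancestors and the proposed label. Every candidate enters with score zero and weight $k/M$. Stop after $k$ acceptances. At most $m+km^2/4\le M$ candidates enter, which gives the stated running time.

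The labels are anchors. Since the roles are distinct, a candidate with the exponent vector of a stored term is the correct candidate for that node. In the ideal run, all candidates come from a list fixed by the true tree, and the total entering weight is at most $k$. Thus the proof of Lemma 1 applies.

Lemma 2(a) also applies to every active stored term, because terms that have not yet entered can be included in $g$. Hence (5) holds. It remains to control the crosstalk from terms that have not entered.

Let $\mathcal F$ be the set of true nodes that are currently active. For $j\in\mathcal F$, let $P_j$ be the Fourier coefficient of the roles leading to $j$, including the scale factors of its proper ancestors. Let $l_j$ be the coefficient of its label. Write

$$W^2=\sum_{j\in\mathcal F}|P_j|^2\Theta_j,\qquad \Sigma=\sum_{j\in\mathcal F}|P_j|^2,\qquad V=\sum_{j\in\mathcal F}|P_j|^2|l_j|^2 .$$

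Here $\Theta_j$ is the sum of the squared moduli of the terms of $\mathbf s_j$, so $W^2$ includes all unaccepted terms. Induction on the tree gives $E\Theta_j=1$.

Condition on the earlier frequencies. No item is reused, so the $\Theta_j$ and $l_j$ are independent of all the $P_i$ with $i\in\mathcal F$. Markov's inequality gives $W^2\le2\Sigma/\delta$, except with probability $\delta/2$.

Each label has $|l_j|^2<\delta/4$ with probability at most $\delta/4$. Except with probability $\delta/2$, such labels account for at most half of $\Sigma$, and then $V\ge\delta\Sigma/8$. So $W^2\le16V/\delta^2$, except at a *bad* frequency, which has conditional probability at most $\delta$.

Put $Q_t=\sum_{j\in\mathcal F}(1+r_j)x_j$. Then $\min(1,V/\sigma^2)\le Q_t$, and consequently

$$E_ts^2\le\min(1,W^2/\sigma^2)+\delta\le16\delta^{-2}Q_t+\mathbf 1_{\rm bad}+\delta .$$

Over the whole tree $\sum_j(1+r_j)<2k$, so (5) gives $\sum_tQ_t\le2kC_1T$.

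Suppose that decoding is unfinished after $N$ frequencies. Apply (4) to $s^2$ and to $\mathbf 1_{\rm bad}$, each with $q'=q/8$. With $C$ denoting an absolute constant, we get

$$\sum_ts_t^2\le6\delta N+CkT .$$

The proof of Lemma 3 showed that $e^{f(s)}\le s^2+4/7$. By (2), $\Delta\le\lambda(s^2-1/3)$. The total weight is non-negative, so

$$\tfrac13\sum_t\lambda_t\le k+b\sum_ts_t^2 .$$

The number of frequencies with $\lambda=b$ is therefore at most $18\delta N+CkT$, after enlarging $C$.

At every other frequency $\sigma^2=\nu/\delta$. At each frequency select the first node of $\mathcal F$ in a fixed ordering. By (4) with $q'=q/8$, its term has squared modulus below $\nu$ at most $2\delta N+\ln(8/q)$ times. At each of the remaining frequencies it has $x_j\ge\delta$. By (5) there are at most $kC_1T/\delta$ of these.

Adding the counts gives $N\le N/10+CkT$. Use (8) with $\gamma=1/(2C)$, and $M\le m^3$. This gives $N=O(k\ln(m/q))$, a contradiction when the constant in Theorem 2 is large enough. The excluded events have total probability at most $q/4+q/4+3q/8<q$.

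Each accepted candidate records its parent, role and label, so the accepted candidates determine the tree. ∎

## Appendix D. A limit on linear decoders

Fix two terms $\alpha$ and $\alpha'$. Suppose the decoder is correct on $\{\alpha,\beta\}$ and $\{\alpha',\beta\}$ for every other term $\beta$. The score of $\alpha$ minus that of $\alpha'$ is positive on traces of the first kind and negative on those of the second. Its linear part $L$ is therefore nonzero and satisfies

$$L(\mathbf e^{\beta'}-\mathbf e^\beta)<L(\mathbf e^\alpha-\mathbf e^{\alpha'})\qquad\text{for all }\beta,\beta'\notin\{\alpha,\alpha'\}. \tag{9}$$

I show that, with probability at least $1/4$, no such $L$ exists.

Use all the frequencies $0\le t\le n/2$. Rescale each so that $G=\ln|z^\beta(t)|$ has mean zero. Then $G$ is a sum of $d$ independent centered variables. Their common law is one of two fixed laws, according to whether the frequency is real or complex. Both laws have positive variance and finite exponential moments near zero. So there are absolute constants $c_1,c_2>0$ with

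$$c_1d\theta^2\le\ln Ee^{\theta G}\le c_2d\theta^2$$

for all sufficiently small $\theta\ge0$, uniformly in $d$.

Put $\Lambda=A\sqrt{d\ln n}$, with $A$ a large absolute constant. Recall that $\ln n\le c_0d$. If $c_0$ is small enough, then $e^\Lambda>4n$, and Chernoff's bound gives $\Pr(G>\Lambda)\le1/(8n)$. The Paley–Zygmund inequality gives

$$\Pr\big(G\ge c_1d\theta-\theta^{-1}\ln2\big)\ge\tfrac14e^{-4c_2d\theta^2}.$$

Take $\theta$ to be a large constant multiple of $\sqrt{(\ln n)/d}$. Then $\Pr(G\ge2\Lambda)\ge n^{-A'}$ for an absolute constant $A'$.

Divide the phases into six equal sectors, or two signs at a real frequency. For each frequency $t$ and each sector, seek a term other than $\alpha,\alpha'$ with these properties:

- Its coefficient at $t$ lies in the sector and has modulus at least $e^{2\Lambda}$.
- All its other coefficients have modulus at most $e^\Lambda$.

Each term qualifies with probability at least $n^{-A'}/12$, independently of the other terms. There are at most $6n$ requirements, and $M\ge n^{1/c_0}$. For small $c_0$ they are all met with probability at least $1/2$. Also, with probability at least $3/4$, every coefficient of $\alpha$ and $\alpha'$ has modulus at most $e^\Lambda$. Both events hold with probability at least $1/4$.

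On these events write $L(\mathbf e^\beta)=\sum_tL_t\cdot z^\beta(t)$, normalized so that $\max_t|L_t|=1$. At a maximizing frequency choose qualifying terms $\beta'$ and $\beta$ whose phases are within $\pi/3$ of those of $L_t$ and $-L_t$ respectively. Then

$$L(\mathbf e^{\beta'}-\mathbf e^\beta)\ge e^{2\Lambda}-2ne^\Lambda>2ne^\Lambda\ge L(\mathbf e^\alpha-\mathbf e^{\alpha'}),$$

which contradicts (9).

So with probability at least $1/4$, one of fewer than $2M$ fixed traces is decoded wrongly. One of them has error probability at least $1/(8M)$. ∎
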